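# Weak Directionally Closed Submonotone Gradients without Trajectories in Dimension Three, and a Sharp Existence Theorem in the Plane

Claude

*Autonomous unpublished manuscript*

Burke and Qi showed that weak directional closedness (WDC) can replace a closed graph in Spingarn's theory of submonotone subdifferentials. In this article it is shown that WDC cannot do so in the existence theory for subgradient trajectories. For $n\ge3$, every $C^1$ function on $\mathbb R^n$ is approximated, uniformly together with its gradient, by everywhere differentiable semismooth functions whose gradients are WDC and maximal submonotone, are continuous off countably many submanifolds of codimension two, and have no nonconstant integral curve. In the plane, by contrast, the Michel–Penot subdifferential of a semismooth function has trajectories from every point outside a closed nowhere dense set, and from every point at which the modulus of semismoothness satisfies Dini's condition. The Dini condition is shown to be sharp.

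## 1. INTRODUCTION

A closed graph is used in subdifferential theory for two purposes. It links monotonicity properties of the subdifferential to regularity properties of the function, and it permits passage to the limit in existence proofs. The Clarke subdifferential $\partial^\circ$ has a closed graph, while the smaller Michel–Penot subdifferential $\partial^\diamond$ [9] in general does not. Burke and Qi [3] found that a much weaker property, weak directional closedness, serves the first purpose. For $\partial^\diamond$, their extension of a theorem of Spingarn [12] reads as follows.

**THEOREM 1** (Burke and Qi). *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Then $\partial^\diamond f$ is WDC and submonotone if and only if $f$ is semismooth and $f'(x;\cdot)$ is convex for every $x$. In this case $\partial^\diamond f$ is maximal submonotone and agrees with the WDC subdifferential $\partial^\oplus f$ constructed in* [3].

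We ask whether WDC also serves the second purpose. Maximal monotone operators generate flows [2]. For the functions in Spingarn's theorem one has $\partial^\diamond f=\partial^\circ f$, so the inclusion

$$\dot x(s)\in-\partial^\diamond f(x(s))\quad\text{a.e.}\tag{1}$$

has a local solution from every point. Can an existence statement be added to Theorem 1? The answer depends on the dimension.

For $n\ge3$ it cannot, even if one is free to choose the initial point. We construct an everywhere differentiable function that satisfies the conditions of Theorem 1 and for which (1) has no solution on any interval. Such functions exist arbitrarily near every $C^1$ function without critical points. When $n=3$ the gradient is continuous off countably many curves.

For $n=2$ and $f$ semismooth, a solution issues from every point that is not Clarke critical, and from every point at which the modulus of semismoothness satisfies Dini's condition. For every modulus violating that condition there is a counterexample.

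The existence theorems known to us that cover all semismooth functions concern closed relaxations of the problem. These include the Clarke inclusion [7] and the near-steepest descent curves studied by Drusvyatskiy, Ioffe, and Lewis [6], who observe that such curves need not be true steepest descent curves. The examples of Daniilidis and Drusvyatskiy [4] and Ríos-Zertuche [11] concern the long-run behavior of subgradient dynamics rather than existence. Hájek and Johanis [8] constructed continuous vector fields with no integral curves on infinite-dimensional spaces. Two earlier ideas enter our construction. The thin layers of Lemma 3 are modeled on an example of Spingarn [12], reproduced as [3, Example 4]. The insertion of local obstacles into a flow follows the plug method of Wilson [13].

Section 2 contains the definitions and three lemmas. The plane is treated in Section 3 and higher dimensions in Section 4. A closing remark answers the question about local boundedness left open at the end of [3].

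## 2. THE BASICS

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. The nonempty compact convex sets $\partial^\diamond f(x)\subset\partial^\circ f(x)$ have the support functions

$$f^\diamond(x;h)=\sup_k\limsup_{t\downarrow0}\frac{f(x+th+tk)-f(x+tk)}t,\qquad f^\circ(x;h)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+th)-f(y)}t.$$

For $h\ne0$, write $y\to_hx$ if $y\to x$, $y\ne x$, and $(y-x)/|y-x|\to h/|h|$. A locally bounded multifunction $T$ is *WDC* if

$$\limsup_{y\to_hx,\ v\in T(y)}\langle v,h\rangle\le\sup_{u\in T(x)}\langle u,h\rangle$$

for all $x$ and $h\neq0$. It is *submonotone* if, for all $x$,

$$\liminf_{y\to x,\ u\in T(x),\ v\in T(y)}\frac{\langle v-u,y-x\rangle}{|y-x|}\ge0.$$

The locally Lipschitz function $f$ is *semismooth* [10] if it is directionally differentiable and $\langle v_j,h\rangle\to f'(x;h)$ whenever $y_j\to_hx$ and $v_j\in\partial^\circ f(y_j)$. Its *modulus of semismoothness* at $x$ is

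$$\omega_f(x;r):=\sup\left\{\frac{|f(y)-f(x)-\langle v,y-x\rangle|}{|y-x|}:0<|y-x|\le r,\ v\in\partial^\circ f(y)\right\}.$$

A *trajectory* of $f$ is a Lipschitz curve satisfying (1) on a nondegenerate compact interval.

Denote by $\mathscr S$ the class of everywhere differentiable, locally Lipschitz functions such that, for every $x$,

$$\langle\nabla f(y)-\nabla f(x),y-x\rangle=o(|y-x|)\quad\text{as }y\to x.\tag{2}$$

For differentiable $f$ one has $\partial^\diamond f=\{\nabla f\}$, and (2) says exactly that this operator is WDC and submonotone. Thus Theorem 1 applies to every member of $\mathscr S$.

Membership in $\mathscr S$ is a local property. The class contains the $C^1$ functions. It is stable under sums, products, and uniform convergence of the functions together with their gradients. It also contains $f\circ\Psi$ when $f\in\mathscr S$ and $\Psi$ is $C^1$, because $D\Psi(y)(y-x)=\Psi(y)-\Psi(x)+o(|y-x|)$.

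The following chain rule is known; see Borwein and Moors [1]. We include a short proof.

**LEMMA 2.** *If $f$ is semismooth and $\gamma$ is a Lipschitz curve, then for almost every $s$,*

$$\langle v,\dot\gamma(s)\rangle=(f\circ\gamma)'(s)\quad\text{for all }v\in\partial^\circ f(\gamma(s)).$$

*Proof.* Put $p(s)=f^\circ(\gamma(s);\dot\gamma(s))$. By Lusin's Theorem it suffices to consider a compact set $C$ on which $(f\circ\gamma)'$ exists and $\dot\gamma$ and $p$ are continuous. All but countably many $s\in C$ are limits of points $s_j>s$ of $C$. If $h=\dot\gamma(s)\ne0$, then $\gamma(s_j)\to_h\gamma(s)$, and so

$$p(s)=\lim p(s_j)=f'(\gamma(s);h)=(f\circ\gamma)'(s).$$

If $h=0$, both $p(s)$ and $(f\circ\gamma)'(s)$ vanish. Now apply the same argument to $-f$. ∎

The next lemma prescribes a normal derivative on a hypersurface by means of a function supported in a thin layer around it.

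**LEMMA 3.** *Let $U\subset\mathbb R^n$ be open, let $G\in C^\infty(U)$ have no critical points, and put $\nu=\nabla G/|\nabla G|$. Let $\kappa:U\to[0,1]$ be smooth and $\epsilon:U\to(0,\infty)$ continuous. There exist $g\in C^\infty(U)$ and $\mu:U\to[-1,1]$ such that*

(a) $|g|+|\nabla g-\mu\nu|\le\epsilon$,

(b) $\nabla g=\kappa\nu$ *where* $G=0$, *and*

(c) $g$, $\nabla g$, *and* $\mu$ *vanish wherever* $|G|\ge\epsilon$ *or* $\kappa=0$.

*Proof.* Choose a smooth $\beta$ supported in $(-1,1)$ with $\beta(0)=0$, $\beta'(0)=1$, and $|\beta'|\le1$. Put $\chi=\kappa/|\nabla G|$. There is a smooth function $\delta$ with $0<\delta\le\epsilon$ and

$$\delta(\chi+|\nabla\chi|)+2\chi|\nabla\delta|\le\epsilon.$$

To obtain it, sum a locally finite, compactly supported partition of unity with sufficiently small positive weights. Set $\sigma=G/\delta$, $g=\chi\delta\beta(\sigma)$, and $\mu=\kappa\beta'(\sigma)$. The assertions follow from

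$$\nabla g=\mu\nu+\chi\,(\beta(\sigma)-\sigma\beta'(\sigma))\nabla\delta+\delta\beta(\sigma)\nabla\chi$$

and the fact that $\nabla\chi=0$ where $\chi=0$. ∎

We shall place these layers along slowly winding spirals. Let $(r,\theta)$ be polar coordinates in the plane, with unit vectors $e_r,e_\theta$. Let $w:(0,\infty)\to[0,\infty)$ be a smooth function satisfying

$$w(r)=0\ \text{ for }r\ge\tfrac12,\qquad\lim_{r\downarrow0}w(r)=0,\qquad\int_0^1\frac{w(r)}r\,dr=\infty.\tag{3}$$

For instance, one may take $w(r)=1/\log(1/r)$ near $0$. Define the *twisted angle*

$$\varphi:=\theta+\Theta(r),\qquad\Theta(r):=\int_r^\infty\frac{w(\sigma)}\sigma\,d\sigma.$$

Then $r\nabla\varphi=e_\theta-we_r$. The function $H:=r\sin\varphi$ has gradient $\cos\varphi\,e_\theta+(\sin\varphi-w\cos\varphi)e_r$. It therefore has no critical points in the punctured plane, and

$$\nabla H/|\nabla H|=\pm e_\theta+O(|\sin\varphi|+w).\tag{4}$$

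**LEMMA 4.** *Let $0\ne b\in\mathbb R^2$, and let $A\subset\mathbb R$ be $2\pi$-periodic with finitely many points in each period. Let $z:(0,s_0]\to\mathbb R^2\setminus\{0\}$ be Lipschitz, with $z(s)\to0$ as $s\downarrow0$. Suppose that, for each $\epsilon>0$ and almost every sufficiently small $s$,*

(i) $|\langle\dot z-b,e_r\rangle|\le|b|/5$, *and*

(ii) $|\langle\dot z-b,e_\theta\rangle|\le|b|/5$ *whenever* $\operatorname{dist}(\varphi,A)>\epsilon$.

*Then $\varphi(z(s))$ takes every value modulo $2\pi$ at arbitrarily small times.*

*Proof.* Choose continuous branches of $\theta$ and $\varphi$ along $z$. If the conclusion fails, then $\varphi$ is bounded near $s=0$, and hence $\theta\to-\infty$ as $s\downarrow0$.

There is an interval $I$ of angles $\theta$, of length $\pi/6$, on which both $\langle b,e_r\rangle$ and $\langle b,e_\theta\rangle$ are at most $-|b|/2$. Fix $\epsilon>0$ such that every open interval of length $\pi/6$ contains a point at distance greater than $\epsilon$ from $A$.

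There are arbitrarily small $s_1<s_2$ such that, on $[s_1,s_2]$, the angle $\theta$ stays in a $2\pi\mathbb Z$-translate of $I$ and passes from its left endpoint to its right endpoint. By (i), $\dot r<0$ there. Consequently $\varphi(s_2)\ge\varphi(s_1)+\pi/6$.

Choose $\varphi_0\in(\varphi(s_1),\varphi(s_2))$ with $\operatorname{dist}(\varphi_0,A)>\epsilon$. At almost all times in $[s_1,s_2]$ at which $\varphi$ is near $\varphi_0$,

$$r\dot\varphi=\langle\dot z,e_\theta\rangle-w\dot r\le-\tfrac3{10}|b|+\tfrac65w|b|<0,$$

provided that $s_2$ is small. Thus $\varphi$ cannot pass from below $\varphi_0$ to above it, a contradiction. ∎

## 3. TRAJECTORIES IN THE PLANE

We use a standard theorem on differential inclusions (Davy [5]; see also [7, Section 7]). Let $Q(\xi,u)$ be a bounded multifunction with nonempty compact convex values on an open subset of $\mathbb R\times\mathbb R^m$. Suppose that $Q(\xi,\cdot)$ has a closed graph for each $\xi$, and that $Q(\cdot,u)$ has a measurable selection for each $u$. Then the initial value problem for $u'\in Q(\xi,u)$ is locally solvable, and uniform limits of solutions, when they remain in the domain, are solutions.

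This theorem does not apply to (1) directly. In the plane, however, one coordinate can serve as the independent variable, and closedness is then needed only along parallel lines.

**PROPOSITION 5.** *Let $f:\mathbb R^2\to\mathbb R$ be semismooth, and let $O$ be the open set $\{x:0\notin\partial^\circ f(x)\}$. A trajectory issues from every point of $O$. Moreover, a uniform limit of trajectories is a trajectory if it lies in $O$.*

*Proof.* Both assertions are local. After a rotation we may work in a neighborhood on which the Clarke subgradients $v=(v_1,v_2)$ are bounded and satisfy $v_1\le-c<0$. Put

$$J(x):=\{v_2:v\in\partial^\diamond f(x)\},\qquad Q(x):=\{v_2/v_1:v\in\partial^\circ f(x),\ v_2\in J(x)\}.$$

These are nonempty, uniformly bounded, compact intervals. We have

$$f^\diamond(x;h)=\sup_k\,[f'(x;h+k)-f'(x;k)].$$

The supremum may be restricted to rational $k$, so this function is Borel in $x$. Hence $\partial^\diamond f$, and therefore $Q$, has a Borel selection. The formula also gives $-f^\diamond(x;-h)\le f'(x;h)\le f^\diamond(x;h)$. Thus $f'(x;e_2)$ and $-f'(x;-e_2)$ belong to $J(x)$.

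By semismoothness, these two numbers are the only possible limits of elements of $J(x+te_2)$ as $0\ne t\to0$. Consequently $J(\xi,\cdot)$ and $Q(\xi,\cdot)$ have closed graphs, and the theorem quoted above applies to

$$u'(\xi)\in Q(\xi,u(\xi)).\tag{5}$$

Let $u$ solve (5). We claim that, for almost every $\xi$, the set $\partial^\circ f(\xi,u(\xi))$ contains exactly one multiple $v(\xi)$ of $(1,u'(\xi))$, and that this multiple belongs to $\partial^\diamond f(\xi,u(\xi))$. Indeed, (5) provides such a multiple $v$, together with $\tilde v\in\partial^\diamond f(\xi,u(\xi))$ satisfying $\tilde v_2=v_2$. By Lemma 2, the functional $\langle\cdot,(1,u')\rangle$ is constant on the Clarke subdifferential. This proves uniqueness and gives $\tilde v_1=v_1$.

Furthermore,

$$v_1(\xi)=(1+u'(\xi)^2)^{-1}\frac d{d\xi}f(\xi,u(\xi))$$

is measurable. The bi-Lipschitz change of parameter $ds=d\xi/|v_1(\xi)|$ turns the graph of $u$ into a trajectory. This proves the first assertion.

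Now let trajectories $x^j$ converge uniformly to $x$. Since $\partial^\circ f$ has a closed graph, $-\dot x\in\partial^\circ f(x)$ a.e. Locally these curves are bi-Lipschitz parametrizations of the graphs of equi-Lipschitz functions $u_j$ and $u$, with $u_j\to u$ uniformly. Each $u_j$ solves (5), and hence so does $u$. Since $-\dot x$ is a multiple of $(1,u')$, the claim yields (1). ∎

**THEOREM 6.** *Let $f:\mathbb R^2\to\mathbb R$ be semismooth, as is the case when $\partial^\diamond f$ is WDC and submonotone. Then a trajectory issues from every point outside a closed nowhere dense set. A trajectory also issues from every point $\bar x$ at which*

$$\int_0^1\frac{\omega_f(\bar x;r)}r\,dr<\infty.\tag{6}$$

*Proof.* By Lemma 2, $f$ is locally constant on the interior of $\mathbb R^2\setminus O$, so constant curves are trajectories there. By Proposition 5, only boundary points of $O$ remain. They form a closed nowhere dense set.

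Assume (6), with $\bar x=0$ and $f(0)=0$. Write $\omega=\omega_f(0;\cdot)$ and $\Omega(r)=\int_0^r\omega(\sigma)\,d\sigma/\sigma$. If $0\in\partial^\diamond f(0)$, take the constant trajectory. Otherwise there are a unit vector $h$ and $c>0$ with $f'(0;h)<-3c$. Choose $R>0$ with $\omega(R)\le c/2$ and $\Omega(R)\le c$, and put

$$q(y):=-f(y)/|y|,\qquad W:=\{y:0<|y|<R,\ q(y)>c\}.$$

For $y\in W$ and $v\in\partial^\circ f(y)$, the number $-\langle v,y\rangle/|y|$ differs from $q(y)$ by at most $\omega(|y|)$. Thus $W\subset O$. Moreover, along a trajectory in $W$, the radius $r=|x|$ satisfies $|\dot r-q|\le\omega(r)$ and $\dot r\ge c/2$. Lemma 2 gives $(f\circ x)'=-|\dot x|^2$, so

$$r\dot q=|\dot x|^2-q\dot r\ge\dot r(\dot r-q)\ge-\omega(r)\dot r.$$

Hence $q+\Omega(r)$ is nondecreasing.

Let $\ell$ be a Lipschitz constant for $f$ on the ball of radius $R$. For large $j$ we have $q(h/j)>3c$ and $1/j<R/4$. A trajectory from $h/j$ then satisfies $q\ge2c$ and $1/j+cs/2\le r\le3R/4$ for $s\le R/(2\ell)$. It stays in a compact subset of $W$, so Proposition 5 allows it to be continued over this whole time interval.

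A subsequence of these trajectories converges uniformly to a Lipschitz curve that starts at $0$ and lies in $W$ for $s>0$. By Proposition 5, this curve is a trajectory. ∎

No weaker bound on the modulus can replace (6), even within the class $\mathscr S$.

**EXAMPLE 7.** Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\omega(0)=0$ and $\int_0^1\omega(r)\,dr/r=\infty$. *There is $f\in\mathscr S$ on $\mathbb R^2$, smooth off the origin, such that $\omega_f(0;r)=O(\omega(r))$ as $r\downarrow0$ and no trajectory issues from the origin.*

Choose $w$ as in (3), with $\omega/2\le w\le\omega$ near $0$. Apply Lemma 3 on the punctured plane with $G=H$, $\kappa=1$, and $\epsilon=r\omega(r)$. Put $g(0)=0$ and

$$f(z):=-z_1+2g(z).$$

Where $\mu\ne0$ we have $|\sin\varphi|\le\omega(r)$. By (4), both $g(z)$ and $\langle\nabla g(z),z\rangle$ are $O(r\omega(r))$. Since $\nabla g$ is locally bounded, $f\in\mathscr S$. The modulus has the stated bound, and $\nabla f(0)=-e_1$.

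A trajectory from the origin cannot remain there. After a translation of time, we may therefore assume that $z(0)=0$ and $z(s)\ne0$ for $0<s\le s_0$. Where $H=0$ we have $\langle-\nabla f,\nu\rangle\le1-2<0$. Thus $H(z(s))$ is strictly decreasing near each of its zeros in $(0,s_0]$, and so it has at most one such zero. But Lemma 4 applies with $b=e_1$ and $A=\pi\mathbb Z$, and it gives infinitely many zeros.

## 4. THE CONSTRUCTION OF WDC GRADIENTS WITHOUT TRAJECTORIES

By Proposition 5, the obstruction in Example 7 can occur in the plane only at a Clarke critical point. In three dimensions it can be placed across a line almost parallel to the flow, where it requires only a small change in the gradient.

We use this to build a barrier. It consists of a steep surface that can be crossed only against the flow. The surface has singular points and segments, and spirals prevent passage through them. Points of $\mathbb R^3$ are written $y=(t,z)$, with $z\in\mathbb R^2$. Put $P:=4\mathbb Z^2$ and $\Lambda:=\mathbb R\times P$.

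**PROPOSITION 8.** *Let $0<a\le1/20$ and $V=(1,a,0)$. There exist $L>0$ and a bounded function $g\in\mathscr S$ on $\mathbb R^3$ with the following properties.*

(a) *One has $|\nabla g|\le4a$, and $g=0$ for $|t|\ge L$. The function $g$ is smooth off $\Lambda$, and $g$ and $\nabla g$ vanish on $\Lambda$.*

(b) *No Lipschitz curve satisfying*

$$|\dot y-V+\nabla g(y)|\le a/10\quad\text{a.e.}\tag{7}$$

*passes from the plane $t=-L$ to the plane $t=L$.*

*Proof. The surface.* Choose a smooth function $c$ on $\mathbb R$ such that $c(\xi+4)=-c(\xi)$, $c(\xi)=2-\xi^2$ on $[-1,1]$, and $c'<0$ on $(0,4)$. The critical set of $c(z_1)+c(z_2)$ is $P$.

Let $r=\operatorname{dist}(z,P)$, and use polar coordinates in the unit disc about each $p\in P$. With a suitable origin for $\theta$, the function $c(z_1)+c(z_2)$ equals $4-r^2$, $-4+r^2$, or $r^2\cos2\theta$ in this disc. We call $p$ a *peak*, a *pit*, or a *saddle*, respectively.

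Fix $w$ as in (3). Choose smooth functions $R_1,R_2$ on $(0,1]$ that have positive derivatives, equal $r^2$ near $1$, and satisfy $R_1=r$ and $R_2=(1+r)/2$ near $0$. Replace the three expressions above by

$$4-R_1(r),\qquad-4+R_1(r),\qquad R_2(r)\cos2\varphi.$$

This defines a smooth periodic function $\Phi$ on $\mathbb R^2\setminus P$, with $|\Phi|<4$. It has no critical points, as one sees in the coordinates $(r,\varphi)$. Near a peak or pit, $|\nabla\Phi|=1$. Near a saddle,

$$\nabla\Phi=\tfrac12\cos2\varphi\,e_r-\frac{(1+r)\sin2\varphi}r\,(e_\theta-we_r).$$

Hence $\inf|\nabla\Phi|>0$. Choose $M$ with $2M|\nabla\Phi|\ge1/a$, and set

$$G(t,z):=t-2M\Phi(z),\qquad L:=8M+1.$$

The points $(8M,p)$ over peaks and $(-8M,p)$ over pits will be called *tips*.

*The function.* Apply Lemma 3 on $\mathbb R^3\setminus\Lambda$ to $G$, with $\kappa=1$ and

$$\epsilon=\min\{r^2,\ 1/3,\ 2M(4-|\Phi|)\}.$$

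Call the result $g_0$. It vanishes, together with its gradient, for $|t|\ge8M$.

Next apply Lemma 3 on $\{(t,z):0<r<1\}$ to $H=r\sin\varphi$, with $\epsilon=r^2/3$ and the following cutoff. Around saddles, take $\kappa=0$. Around peaks put $d=t-8M$, and around pits put $d=-t-8M$. In these two cases take $\kappa=1$ on $\{r\le d\le1/8\}$ and $\kappa=0$ outside $\{r\le2d\le1/2\}$. Call the result $g_1$, and extend it by zero to $r\ge1$. It vanishes, together with its gradient, for $|t|\le8M$ and for $|t|\ge L$.

Put $g=3a(g_0+g_1)$ off $\Lambda$, and $g=0$ on $\Lambda$. Then $|g|\le a\min\{3r^2,1\}$. Thus $g$ is bounded and is differentiable on $\Lambda$ with zero gradient. Assertion (a) follows from Lemma 3.

*Verification of* (2). Consider a sequence of points $y\notin\Lambda$ tending to $\bar y=(\bar t,p)\in\Lambda$. We have $\nabla g=3a\mu\nu+O(r^2)$, where $\mu$ and $\nu$ belong to one of the two layers. It suffices to show, along a subsequence, that $\langle\nu,y-\bar y\rangle=o(|y-\bar y|)$ when $\mu\ne0$. Note that $e_\theta$ is orthogonal to $y-\bar y$.

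In the layer of $g_1$ we have $|\sin\varphi|\le r$, so (4) gives $\nu=\pm e_\theta+o(1)$.

In the layer of $g_0$ we have $|G|\le r^2$ and $|\nabla G|\ge1$. If $p$ is a peak or pit, then $\bar y$ must be the tip. Near the tip, $G$ is positively homogeneous in $y-\bar y$, so $\langle\nabla G,y-\bar y\rangle=G=O(r^2)$.

If $p$ is a saddle, then $G=t-M(1+r)\cos2\varphi$ for small $r$, and

$$\nabla G=e_t-M\cos2\varphi\,e_r+q\,(e_\theta-we_r),\qquad q:=\frac{2M(1+r)\sin2\varphi}r.$$

Along a subsequence, either $|q|\to\infty$ or $q$ is bounded. In the first case $\nu=\pm e_\theta+o(1)$. In the second case $\sin2\varphi=O(r)$, and we may assume that $\cos2\varphi=\sigma+O(r^2)$ for a fixed sign $\sigma$. Then

$$t=\sigma M(1+r)+O(r^2).\tag{8}$$

Hence $\bar t=\sigma M$, and

$$\langle\nabla G,y-\bar y\rangle=t-\bar t-Mr\cos2\varphi-qwr=o(r).$$

This proves that $g\in\mathscr S$. Since (8) forces $|t|>M$ for small $r$, only the first case occurs in the region $|t|\le M$.

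*Three properties of curves satisfying* (7). First, $|\dot z|<1/2<\dot t$ a.e. The curve cannot stay in $\Lambda$ during an interval, since it would then satisfy $\dot z_1\ge9a/10$.

Second, on $\{G=0\}$ we have $\nabla g=3a\nu$ and $\langle V,\nu\rangle\le2a$. By continuity and (7), $G(y(s))$ is strictly decreasing near each of its zeros off $\Lambda$. The same is true of $H(y(s))$ at zeros where the cutoff of $g_1$ equals $1$.

Third, suppose that the curve lies off $\Lambda$ during an open interval and tends to $(\bar t,p)\in\Lambda$ at one end of it. Suppose also that either

(α) $p$ is a peak or pit, and $|t|\ge8M$ during the interval, or

(β) $p$ is a saddle, and $|t|\le M$ during the interval.

Then *$\varphi$ takes every value modulo $2\pi$ at times arbitrarily near that end.* To see this, put $A=\pi\mathbb Z$ in case (α), and $A=\{\varphi:M\cos2\varphi=\bar t\}$ in case (β). The computations above show that $\langle\nabla g,e_r\rangle\to0$. By Lemma 3(c), $\operatorname{dist}(\varphi,A)\to0$ along the times at which $\nabla g\ne0$. Hence Lemma 4 applies to $z-p$ with $b=(a,0)$, or to its time reversal with $b=(-a,0)$.

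*Proof of* (b). Suppose that a curve satisfying (7) runs from $t=-L$ to $t=L$. We first show that it avoids the tips.

For a short time after meeting the tip over a peak, it would lie in $\{r\le d\le1/8\}$. This period contains an interval that begins on $\Lambda$ and is otherwise spent off $\Lambda$. In that interval $H$ has at most one zero by the second property, but infinitely many by (α). For the tip over a pit, apply the same argument to a short period before the meeting, and to an interval that ends on $\Lambda$.

Now extend $2M\Phi$ to $P$ by giving it the values $8M$, $-8M$, and $M$ at peaks, pits, and saddles, respectively. The extension is upper semicontinuous, so

$$E:=\{(t,z):t>2M\Phi(z)\}$$

is open. The curve starts outside $E$ and ends in $E$. Let $s_1$ be the left endpoint of any component of $\{s:y(s)\in E\}$. The boundary point $y(s_1)$ of $E$ lies on $\Lambda$ by the second property, and it is not a tip. Thus $y(s_1)=(\bar t,p)$, where $p$ is a saddle and $|\bar t|\le M$.

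Suppose that $\bar t<M$. For $s$ slightly greater than $s_1$ we have $|t|<M$ and $y(s)\in E$. Therefore $y(s)\notin\Lambda$ and

$$M(1+r)\cos2\varphi<t<M.$$

So $\varphi$ omits the value $0$ modulo $2\pi$, contrary to (β).

It follows that $t(s_1)=M$. Since $t$ is strictly increasing, there is only one component, and $y(s)\notin E$ for $s\le s_1$. Choose $s_2<s_1$ close to $s_1$ with $y(s_2)\notin\Lambda$, and let $s_3\le s_1$ be the next time at which the curve meets $\Lambda$. On $(s_2,s_3)$ we have $|t|<M$ and

$$-M<t\le M(1+r)\cos2\varphi.$$

So $\varphi$ omits the value $\pi/2$ modulo $2\pi$, again contrary to (β). ∎

The tolerance in (7) allows us to insert barriers into a $C^1$ function and to preserve their effect under later perturbations. Call a Lipschitz curve on a nondegenerate interval a *$\delta$-trajectory* of $F\in\mathscr S$ if $|\dot x+\nabla F(x)|\le\delta$ a.e.

**LEMMA 9.** *Let $n\ge3$, and let $F\in\mathscr S$ be $C^1$ without critical points on an open set $U\subset\mathbb R^n$. Let $K\subset U$ be compact, and let $\eta>0$. There exist $u\in\mathscr S$, $\delta>0$, and finitely many pairwise disjoint compact sets $S_i\subset U$ such that*

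(a) *$u$ has compact support in $U$, is $C^1$ off $\bigcup S_i$, and satisfies $|u|+|\nabla u|\le\eta$;*

(b) *each $S_i$ has diameter at most $\eta$ and is covered by finitely many $C^1$ submanifolds of codimension two;*

(c) *no $\delta$-trajectory of $F+u$ is contained in a set $S_i$; and*

(d) *no $\delta$-trajectory of $F+u$ of duration $\eta$ starts in $K$.*

*Proof.* We may assume that $K\ne\varnothing$. Let $m_-$ and $m_+$ be the minimum and maximum of $|\nabla F|$ on $K$. The constants implied by $O(\cdot)$ in this proof are absolute. Fix $a>0$, sufficiently small relative to these constants, with $6am_+\le\eta$. Take $g$ and $L$ from Proposition 8, and put $\delta=a^2m_-$.

Choose $\rho>0$ such that $20\rho\le\eta\min\{1,m_-\}$, the closed $10\rho$-neighborhood of $K$ lies in $U$, and

$$|\nabla F(x)-\nabla F(p)|\le\delta\quad\text{for }p\in K,\ |x-p|\le10\rho.$$

Cover $K$ by finitely many balls $B(p_i,\rho)$ with $p_i\in K$, and put $m_i=|\nabla F(p_i)|$. Choose *distinct* numbers

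$$c_i\in(F(p_i)-3m_i\rho,\ F(p_i)-2m_i\rho),$$

and orthonormal vectors $\xi_i,\zeta_i$ orthogonal to $\nabla F(p_i)$. Define

$$\tau_i:=(c_i-F)/m_i,\qquad\Psi_i(x):=\big(\tau_i(x),\ \langle\xi_i,x\rangle+a\tau_i(x),\ \langle\zeta_i,x\rangle\big).$$

On $B(p_i,10\rho)$ we have

$$D\Psi_iD\Psi_i^T=I+O(a),\qquad-D\Psi_i\nabla F=m_i(V+O(a^2)).\tag{9}$$

Let $\chi_i:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $B(p_i,8\rho)$, and supported in $B(p_i,9\rho)$. For $0<\lambda<\rho/(2L)$, put

$$u_i:=m_i\lambda\chi_i\,g(\Psi_i/\lambda),\qquad u:=\sum_iu_i.$$

Then $u\in\mathscr S$, and $u_i$ is supported in

$$C_i:=\{x:|x-p_i|\le9\rho,\ |F(x)-c_i|\le m_i\lambda L\}.$$

Since the $c_i$ are distinct, the sets $C_i$ are pairwise disjoint for small $\lambda$. Since $g$ is bounded, we can also choose $\lambda$ so that $|u_i|+|\nabla u_i|\le5am_i$. Set

$$S_i:=\{x\in C_i:\Psi_i(x)/\lambda\in\Lambda\}.$$

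By (9), $\Psi_i$ is a submersion. Assertions (a) and (b) follow.

On $S_i$ we have $\nabla u=0$. Along a $\delta$-trajectory in $S_i$, the second component of $\Psi_i$ would therefore have derivative $m_i(a+O(a^2))>0$. But this component takes only finitely many values on $S_i$. This proves (c).

Finally, consider a $\delta$-trajectory of duration $\eta$ starting in $B(p_i,\rho)$. If $C_j$ meets $B(p_i,10\rho)$, then $|m_j-m_i|\le2\delta$. Hence $\dot x=-\nabla F(p_i)+O(a)m_i$ in this ball. During the time $5\rho/m_i\le\eta$, the curve remains in $B(p_i,7\rho)$, and $\tau_i$ increases from below $-\rho/2$ to above $\rho/2$.

While $|\tau_i|\le\lambda L$, the curve lies in $C_i$, in the region where $\chi_i=1$. Put $y=\Psi_i(x)/\lambda$ and $\sigma=m_is/\lambda$. By (9) and the bound $|\nabla g|\le4a$,

$$\frac{dy}{d\sigma}=V-\nabla g(y)+O(a^2).$$

Thus $y$ satisfies (7) and passes from $t=-L$ to $t=L$. This contradicts Proposition 8 and proves (d). ∎

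**THEOREM 10.** *Let $n\ge3$, $f_0\in C^1(\mathbb R^n)$, and $0<\varepsilon<1$. There is an everywhere differentiable, locally Lipschitz, semismooth function $f$, whose gradient is WDC and maximal submonotone, such that*

(a) *$|f-f_0|\le\varepsilon$ and $|\nabla f-\nabla f_0|\le\varepsilon\min\{1,|\nabla f_0|\}$;*

(b) *$\nabla f$ is continuous at every point outside a countable union of $C^1$ submanifolds of codimension two; and*

(c) *every trajectory of $f$ is constant.*

*In particular, if $f_0$ has no critical points, then $\dot x=-\nabla f(x)$ has no absolutely continuous solution on any nondegenerate interval.*

*Proof.* We construct functions $f_k\in\mathscr S$, numbers $\delta_k>0$, and increasing finite families $\mathscr F_k$ of pairwise disjoint compact sets. The function $f_k$ will be $C^1$ off the union of $\mathscr F_k$, and it will satisfy

$$|\nabla f_k-\nabla f_0|\le\varepsilon(1-2^{-k})\min\{1,|\nabla f_0|\}.\tag{10}$$

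Begin with $\mathscr F_0=\varnothing$.

At stage $k\ge1$, choose $0<\rho_k\le1/k$ so that the open $\rho_k$-neighborhoods of the members of $\mathscr F_{k-1}$ are pairwise disjoint. Let $K_k$ be the compact set obtained by removing these neighborhoods from

$$\{x:|x|\le k,\ |\nabla f_0(x)|\ge1/k\}.$$

Let $U_k$ be the open set obtained by removing the members of $\mathscr F_{k-1}$ from $\{|\nabla f_0|>1/(2k)\}$. By (10), $f_{k-1}$ has no critical points in $U_k$. Apply Lemma 9 to $f_{k-1}$, $U_k$, $K_k$, and

$$\eta_k:=2^{-k}\min\{\varepsilon/(2k),\ \delta_1,\ldots,\delta_{k-1}\}.$$

This gives a function $u_k$, a number $\delta_k$, and compact sets which we adjoin to $\mathscr F_{k-1}$ to form $\mathscr F_k$. Put $f_k=f_{k-1}+u_k$. Since $u_k$ is supported in $U_k$, (10) holds.

The series $\sum u_k$ and $\sum\nabla u_k$ converge uniformly. Hence $f:=\lim f_k$ belongs to $\mathscr S$ and satisfies (a) and (b). Semismoothness and maximality follow from Theorem 1. Moreover,

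$$|\nabla f-\nabla f_k|\le\sum_{j>k}\eta_j\le\delta_k.$$

Thus every trajectory of $f$ is a $\delta_k$-trajectory of $f_k$ for every $k\geq1$.

By (a), $f$ and $f_0$ have the same closed critical set $Z$. A trajectory contained in $Z$ is constant. If (c) fails, there is therefore a trajectory $x:[0,2T]\to\mathbb R^n\setminus Z$. Its velocity is nonzero a.e., so $\Gamma:=x([0,T])$ is a compact connected set of positive diameter.

For large $k$ we have $\eta_k\le T$, and $|x|\le k$ and $|\nabla f_0|\ge1/k$ on $\Gamma$. By Lemma 9(d), $\Gamma$ does not meet $K_k$. Being connected, it lies in the $\rho_k$-neighborhood of a single member of $\mathscr F_{k-1}$. For large $k$, this member has diameter at least $\frac12\operatorname{diam}\Gamma$.

By Lemma 9(b), only finitely many members of $\bigcup_k\mathscr F_k$ are that large. One of them must occur for infinitely many $k$, and it then contains $\Gamma$. This contradicts Lemma 9(c). ∎

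We conclude with two observations on sharpness. Suppose that $f_0$ has no critical points, so that (a) implies $0\notin\partial^\circ f(x)$ for all $x$. First, Proposition 5 shows that the dimension in Theorem 10 cannot be lowered to two. Second, for $n=3$ the curves in (b) cannot be replaced by a set of zero length. A solution of $\dot x\in-\partial^\circ f(x)$ has nonzero velocity a.e., so by the area formula it spends zero time in such a set. It would then be a trajectory.

*Remark.* Burke and Qi [3] obtain $\partial^\oplus$ from the functions

$$f^\ominus(x;h):=\limsup_{y\to_hx}\langle\nabla f(y),h\rangle,\qquad f^\oslash(x;h):=\sup_k\{f^\ominus(x;h+k)-f^\ominus(x;k)\},$$

where $y$ ranges over points of differentiability. They leave open whether

$$\partial^\oslash f(x):=\{v:\langle v,\cdot\rangle\le f^\oslash(x;\cdot)\}$$

is locally bounded, or is contained in $\partial^\circ f(x)$, for every locally Lipschitz $f$. Both properties fail in the plane.

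Let $\beta\ne0$ be smooth and supported in the unit disc, and put

$$f(x):=\sum_{j\ge1}8^{-j}\beta\big(8^j(x-2^{-j}e_1)\big).$$

The summands have disjoint supports, so $f$ is Lipschitz. With $c=\max\partial\beta/\partial x_1>0$, we have $f^\ominus(0;te_1)=ct$ for $t>0$, while $f^\ominus(0;\cdot)$ vanishes off this ray. If $h_2\ne0$, the choice $k=te_1-h$ with $t\to\infty$ gives $f^\oslash(0;h)=+\infty$. If $h_2=0$, the choice $k=e_2$ gives $f^\oslash(0;h)\ge0$. Hence $\partial^\oslash f(0)$ contains the line $\mathbb Re_2$, and the infimal convolution with $f^\circ$ in the definition of $\partial^\oplus$ cannot be omitted.
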